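\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathit{tol}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Backward Stability of\\ Explicit External Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Lu and Bai proved that Hotelling's deflation for a real symmetric matrix
is backward stable when the residuals are small, the spectral gap $\gamma$
created by the shifts is comparable to the norm of the matrix, and the ratio
$\tau$ of the largest shift to $\gamma$ is moderate. A short, self-contained
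proof of their theorem is given in the same error model. It rests on the
observation that Paige's measure of the loss of orthogonality satisfies a
linear Sylvester equation with diagonal coefficients. No induction over the
deflation steps is needed. If the matrix of the eigensolver's residuals has
Frobenius norm $\eps\le\gamma/40$, then the loss of orthogonality is at most
$3.2\,\eps/\gamma$ and the symmetric backward error is at most $4\tau\eps$.
The original smallness assumption is thereby relaxed by the factor $\tau$.
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric matrix of which many eigenpairs are wanted.
Hotelling's deflation \cite{Hotelling} finds them one after another. Once a
unit eigenvector $v$ is available, $A$ is replaced by $A+\sigma vv^\T$, which
moves the corresponding eigenvalue by $\sigma$, and the eigensolver is called
again. Following Lin, Lu and Bai \cite{LLB}, we call this procedure explicit
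external deflation (EED). Each call returns only an approximate eigenvector,
and its error enters all later matrices. The question is whether the computed
vectors nevertheless stay nearly orthogonal, and whether the computed pairs
belong to a symmetric matrix close to $A$.

Errors in deflation were studied by Parlett \cite[Sec.~5.1]{Parlett} and, for
nonsymmetric matrices, by Saad \cite{Saad}. Their propagation in principal
component analysis is treated by Liao et al.\ \cite{Liao}. The role of the
shifts was identified in \cite{LLB}; see also \cite{Lin}. The main theorem
there \cite[Theorem~3.4, with the explicit bounds of Lemma~3.3]{LLB} says that,
for a small enough tolerance, EED is backward stable if the spectral gap
$\gamma$ is comparable to $\|A\|_2$ and the shift-gap ratio $\tau$ is moderate.
Its proof solves a perturbed triangular system for each new vector. This
produces a Neumann series factor that depends on the loss of orthogonality at
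the previous step. A quadratic inequality then bounds the new loss of
orthogonality, a theorem of Sun \cite{Sun} gives the backward error, and an
induction over the steps keeps the Neumann series factors bounded. We know of
no other proof.

That feedback from step to step has a single cause: the strictly upper
triangular part $U$ of the Gram matrix of the computed vectors satisfies a
\emph{quadratic} equation. In this paper we show that the substitution
$S=(I+U)^{-1}U$ makes the equation \emph{linear}, with diagonal coefficients
whose differences are the gaps. One division by $\gamma$ then replaces the
triangular systems, the Neumann series factors, the quadratic inequality and
the induction. The size of the shifts never enters this estimate, so the
smallness assumption of \cite{LLB} can be relaxed by the factor $\tau$. No
result of \cite{LLB} or \cite{Sun} is assumed.

The matrix $S$ is due to Paige \cite{Paige2009}. The device of turning a
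commutator relation for $U$ into one for $S$ comes from his analysis of the
Lanczos process \cite{Paige2010}, and Chen \cite{Chen} has recently based a
simplified Lanczos analysis on Paige's construction. What we add is that, for
EED, this substitution removes the quadratic term exactly. The passage from
residuals to backward errors is a direct proof of the estimate of Sun that is
used in \cite{LLB}, and we claim no novelty for it.

Section~\ref{sec:eed} sets up the error model. Section~\ref{sec:analysis}
contains the whole proof. Section~\ref{sec:practice} applies the theorem to the
shifts recommended in \cite{LLB} and recovers the a posteriori bounds of that
paper. Section~\ref{sec:conclusion} concludes.

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\F$ for the Frobenius
norm, and $\langle X,Y\rangle=\tr(X^\T Y)$. The strictly upper and strictly
lower triangular parts of a square matrix $B$ are $B_+$ and $B_-$.

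\section{EED with inexact eigenpairs}\label{sec:eed}

We use the model of \cite{LLB}, omitting the hats on computed quantities. Fix
the number $j\ge1$ of deflation steps and put $A_0=A$. The real shifts
$\sigma_k$ and the computed pairs $(\lambda_k,v_k)$ satisfy
\begin{align}
A_k&=A_{k-1}+\sigma_kv_kv_k^\T, && 1\le k\le j,\label{eq:update}\\
A_{k-1}v_k&=\lambda_kv_k+\eta_k,\qquad \|v_k\|_2=1, && 1\le k\le j+1.
\label{eq:solve}
\end{align}
All errors of the eigensolver are collected in the residuals $\eta_k$, and its
stopping criterion is
\begin{equation}\label{eq:tol}
\|\eta_k\|_2\le\tol\cdot\|A\|_2,\qquad 1\le k\le j+1.
\end{equation}
Define
\begin{gather*}
V=[v_1,\dots,v_{j+1}],\qquad E=[\eta_1,\dots,\eta_{j+1}],\qquad
\eps=\|E\|_\F,\qquad U=(V^\T V)_+,\\
\Lambda=\diag(\lambda_1,\dots,\lambda_{j+1}),\qquad
\Sigma=\diag(\sigma_1,\dots,\sigma_j,0).
\end{gather*}
Then $V^\T V=I+U+U^\T$. Since
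$A_{k-1}v_k=Av_k+\sum_{l<k}\sigma_lv_l(v_l^\T v_k)$, the residual with respect
to the original matrix is
\begin{equation}\label{eq:res}
R\equiv AV-V\Lambda=E-V\Sigma U.
\end{equation}
The \emph{spectral gap} and the \emph{shift-gap ratio} are
\begin{equation}\label{eq:gap}
\gamma=\min_{1\le i\le j,\ 1\le k\le j+1}|\lambda_i+\sigma_i-\lambda_k|,
\qquad \tau=\frac{\|\Sigma\|_2}{\gamma}.
\end{equation}
As in \cite{LLB}, we assume throughout that $\gamma>0$. Taking $i=k$ in
\eqref{eq:gap} shows that $\tau\ge1$.

\section{Stability analysis of EED}\label{sec:analysis}

We recall the two measures of stability, bound each of them, and combine the
bounds.

\subsection{Measures of stability}

The \emph{loss of orthogonality} is
\[
\omega=\|V^\T V-I\|_\F=\sqrt2\,\|U\|_\F.
\]
If $\omega<1$, then $V$ has a unique polar decomposition $V=QP$, with
$Q^\T Q=I$ and $P$ symmetric positive definite. The \emph{symmetric backward
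error norm} is
\[
\delta=\min\bigl\{\|\Delta\|_\F:\ \Delta=\Delta^\T,\ (A+\Delta)Q=Q\Lambda\bigr\}.
\]
EED is called \emph{backward stable} if $\omega=O(\tol)$ and
$\delta=O(\tol\cdot\|A\|_2)$, where the constants may grow like a low power
of $j$.

\subsection{Loss of orthogonality}

The matrix $T=I+U$ is unit upper triangular, so we may define
\[
W=T^{-1},\qquad S=I-W=UW=WU.
\]
The matrix $S$ is strictly upper triangular. The following identity is the key
step.

\begin{lemma}\label{lem:sylvester}
Let $B=V^\T E$ and $K=B_+-(B_-)^\T$. Then
\begin{equation}\label{eq:sylvester}
(\Lambda+\Sigma)S-S\Lambda=WKW.
\end{equation}
\end{lemma}

\begin{proof}
For $i<k$, evaluate $v_i^\T(A_{k-1}-A_{i-1})v_k$ once by \eqref{eq:update}, and
once by \eqref{eq:solve} and the symmetry of $A_{i-1}$:
\[
\sum_{l=i}^{k-1}\sigma_l(v_i^\T v_l)(v_l^\T v_k)
=(\lambda_k-\lambda_i)\,v_i^\T v_k+v_i^\T\eta_k-v_k^\T\eta_i.
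\]
This is the $(i,k)$ entry of the equation
\begin{equation}\label{eq:quadratic}
T\Sigma U+\Lambda T-T\Lambda=K,
\end{equation}
and both sides of \eqref{eq:quadratic} vanish on and below the diagonal.
Multiplying by $W$ on the left and on the right gives
$\Sigma S+W\Lambda-\Lambda W=WKW$. Now substitute $W=I-S$ on the left-hand
side.
\end{proof}

\begin{theorem}\label{thm:omega}
If $4\eps<\gamma$, then
\begin{equation}\label{eq:omega}
\omega\le\frac{2\sqrt2\,\eps}{\gamma-4\eps}.
\end{equation}
\end{theorem}

\begin{proof}
Write $WKW=XW-WY^\T$ with $X=WB_+$ and $Y=W^\T B_-$. The matrix $X$ is strictly
upper triangular and $TX=B_+$, so
$\langle X,TX\rangle=\langle X,B\rangle=\langle VX,E\rangle$. Since
$T+T^\T=I+V^\T V$,
\[
\|X\|_\F^2+\|VX\|_\F^2=2\langle X,TX\rangle=2\langle VX,E\rangle
\le\|VX\|_\F^2+\eps^2.
\]
Hence $\|X\|_\F\le\eps$. The matrix $Y$ is strictly lower triangular and
$T^\T Y=B_-$, so the same computation gives $\|Y\|_\F\le\eps$.

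For $i<k$, the $(i,k)$ entry on the left of \eqref{eq:sylvester} is
$(\lambda_i+\sigma_i-\lambda_k)S_{ik}$. Therefore
\[
\gamma\|S\|_\F\le\|XW-WY^\T\|_\F\le2\eps\|W\|_2\le2\eps\,(1+\|S\|_\F),
\]
that is, $(\gamma-2\eps)\|S\|_\F\le2\eps$. As $U=S(I+U)$, it follows that
\[
(\gamma-2\eps)\|U\|_\F\le2\eps\,(1+\|U\|_\F).
\]
Thus $(\gamma-4\eps)\|U\|_\F\le2\eps$, which is \eqref{eq:omega}.
\end{proof}

\begin{remark}
Equation \eqref{eq:quadratic} is a matrix form of \cite[(3.7)]{LLB}, and its
quadratic term $U\Sigma U$ is what leads to the induction there. The bounds on
$X$ and $Y$ reflect the fact that $VW$ and $VW^\T$ are contractions for any
sequence of unit vectors \cite{Paige2009}.
\end{remark}

\subsection{Symmetric backward error}

The next theorem is the estimate of Sun \cite[Theorem~3.1]{Sun}, specialized to
the residual \eqref{eq:res}. We include a proof, which uses the standard
symmetric perturbation built from a residual.

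\begin{theorem}\label{thm:delta}
If $\omega<1$, then
\begin{equation}\label{eq:delta}
\delta\le\frac{\sqrt2\,\eps+\tau\gamma\omega\sqrt{(1+\omega)/2}}{\sqrt{1-\omega}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $F=AQ-Q\Lambda$ and $\Pi=I-QQ^\T$. Since $Q^\T F=Q^\T AQ-\Lambda$ is
symmetric, so is
\[
\Delta=-FQ^\T-QF^\T\Pi=-FQ^\T-QF^\T+Q(F^\T Q)Q^\T.
\]
From $\Pi Q=0$ we get $(A+\Delta)Q=Q\Lambda$ and
$\|\Delta\|_\F^2=\|F\|_\F^2+\|\Pi F\|_\F^2$.

To bound these two terms, note that the eigenvalues of $P^2=V^\T V$ lie in
$[1-\omega,1+\omega]$, and that
\[
R=FP+Q(\Lambda P-P\Lambda).
\]
The skew-symmetric matrix $\Lambda P-P\Lambda$ is orthogonal to the symmetric
matrix $Q^\T F$. Hence
$\langle F,R\rangle=\langle F,FP\rangle\ge\sqrt{1-\omega}\,\|F\|_\F^2$. Also
$\Pi FP=\Pi R=\Pi E$ by \eqref{eq:res}. With $\rho=\|V\Sigma U\|_\F$, these
relations give
\[
\sqrt{1-\omega}\,\|F\|_\F\le\|R\|_\F\le\eps+\rho,\qquad
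\sqrt{1-\omega}\,\|\Pi F\|_\F\le\eps.
\]
Consequently
$\sqrt{1-\omega}\,\delta\le\sqrt{(\eps+\rho)^2+\eps^2}\le\sqrt2\,\eps+\rho$.
Finally,
$\rho\le\|V\|_2\|\Sigma\|_2\|U\|_\F\le\sqrt{1+\omega}\cdot\tau\gamma\cdot\omega/\sqrt2$.
\end{proof}

\subsection{Backward stability}

\begin{theorem}\label{thm:main}
Let $j$ steps of EED satisfy \eqref{eq:update}--\eqref{eq:tol} with $\gamma>0$,
and assume that
\begin{equation}\label{eq:small}
\frac{\|A\|_2}{\gamma}\sqrt{j+1}\cdot\tol\le\frac1{40}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\omega\le3.2\,\frac{\|A\|_2}{\gamma}\sqrt{j+1}\cdot\tol,\qquad
\delta\le4\,\tau\sqrt{j+1}\cdot\tol\cdot\|A\|_2.
\end{equation}
In particular, under these assumptions EED is backward stable if the shifts are
chosen so that $\|A\|_2/\gamma=O(1)$ and $\tau=O(1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:tol} and \eqref{eq:small},
$\eps\le\sqrt{j+1}\cdot\tol\cdot\|A\|_2\le\gamma/40$. Using only
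$\eps\le\gamma/40$ and $\tau\ge1$, Theorems~\ref{thm:omega} and~\ref{thm:delta}
give
\[
\omega\le\frac{2\sqrt2}{0.9}\,\frac{\eps}{\gamma}\le3.2\,\frac{\eps}{\gamma}\le0.08,
\qquad
\delta\le\frac{\sqrt2+3.2\sqrt{0.54}}{\sqrt{0.92}}\,\tau\eps\le4\tau\eps.
\qedhere
\]
\end{proof}

\begin{remark}
Our $\gamma,\tau,\omega,\delta$ are the quantities
$\gamma_j,\tau_j,\omega_{j+1},\delta_{j+1}$ of \cite{LLB}. The assumption
\cite[(3.28)]{LLB} is that $\tau$ times the left-hand side of \eqref{eq:small}
is less than $1/40$. Since $\tau\ge1$, it implies \eqref{eq:small}. The
conclusions \cite[(3.30), (3.31)]{LLB} are \eqref{eq:main} with both constants
replaced by $5$. So Theorem~\ref{thm:main} contains \cite[Theorem~3.4]{LLB}
together with its explicit bounds.
\end{remark}

\section{EED in practice}\label{sec:practice}

This section records two consequences. Neither is needed for
Theorem~\ref{thm:main}.

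\subsection{Choice of the shifts}

Let $A\ne0$, and suppose that $\lambda_1,\dots,\lambda_{j+1}$ lie in an
interval of length at most $\|A\|_2/2$. The shifts recommended in \cite{LLB}
are $\sigma_k=\mu-\lambda_k$ with $\mu=\lambda_1+\|A\|_2$. For these shifts,
$\gamma=\min_k(\mu-\lambda_k)\ge\|A\|_2/2$ and
$\|\Sigma\|_2\le\gamma+\|A\|_2/2\le2\gamma$. If \eqref{eq:tol} holds with
$\sqrt{j+1}\cdot\tol\le1/80$, then Theorem~\ref{thm:main} yields
\[
\omega\le6.4\sqrt{j+1}\cdot\tol,\qquad
\delta\le8\sqrt{j+1}\cdot\tol\cdot\|A\|_2.
\]

\subsection{A posteriori bounds}

Theorems 3.1 and 3.3 of \cite{LLB} bound $\omega$ and $\delta$ in terms of the
loss of orthogonality $\omega'$ of the first $j$ vectors. They also follow from
\eqref{eq:quadratic}, by estimating the quadratic term as is done there. Assume
$\tau\omega'<\sqrt2$, and put $c=(1-\tau\omega'/\sqrt2)^{-1}$ and
$\chi=2c\eps/\gamma$. Write \eqref{eq:quadratic} as
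\[
(\Lambda+\Sigma)U-U\Lambda=K-U\Sigma U.
\]
We have $\|K\|_\F\le\sqrt2\,\|B\|_\F\le\sqrt{2(1+\omega)}\,\eps$. The last
column of $\Sigma$ is zero, so $\|U\Sigma\|_\F\le\tau\gamma\omega'/\sqrt2$.
Hence $\gamma\|U\|_\F/c\le\sqrt{2(1+\omega)}\,\eps$, that is,
$\omega\le\chi\sqrt{1+\omega}$. Either $\omega\le\chi$, or
$\omega\le\chi^2(1+\omega)/\omega\le\chi+\chi^2$. In both cases
\[
\omega\le\chi(1+\chi).
\]
If also $\omega<1$, then inserting $\omega\le\chi\sqrt{1+\omega}$ in the factor
$\tau\gamma\omega$ of \eqref{eq:delta} gives
\[
\delta\le\sqrt2\;\frac{1+c\tau(1+\omega)}{\sqrt{1-\omega}}\;\eps.
\]
These are the bounds (3.10) and (3.24) of \cite{LLB}, with the same assumptions
and constants.

\section{Concluding remarks}\label{sec:conclusion}

In Paige's variable $S$, the loss of orthogonality of EED is governed by the
linear equation \eqref{eq:sylvester}. This gives the stability theorem of Lin,
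Lu and Bai for all steps at once, and it separates the roles of their two
parameters. As long as $4\eps<\gamma$, the loss of orthogonality is bounded in
terms of $\eps/\gamma$ alone, however large the shifts are. The ratio $\tau$
enters only the backward error, through the term $V\Sigma U$ of the residual.
For numerical examples in which a small $\gamma$ or a large $\tau$ does cause
instability, see \cite[Example~5.2]{LLB}.

\end{document}
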